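\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\one}{\mathbf{1}}

\title{Curvature, Entropy and Multiplicity of Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider smooth pure exchange economies with $L$ commodities, $M$ consumers, fixed aggregate resources and endowments of arbitrary sign, and normalize prices on the unit sphere. We bound the curvature and the volume of the equilibrium manifold $E(r)$ in terms of the number of equilibria, with constants that do not depend on preferences. In the main theorem, endowments follow an isotropic Gaussian law with any centre and variance, under which the mean number of equilibria is finite, and all equilibria are counted equally. The singular values of the derivative of prices with respect to endowments are then jointly stochastically dominated by the reciprocal singular values of a centred $k\times(k+1)$ Gaussian matrix with the same variance, where $k=\min(L,M)-1$. This quantitative form of Debreu's theorem on regular economies is sharp for all $L$ and $M$. It implies that the Gaussian volume of $E(r)$ equals the mean number of equilibria up to a bounded factor, whose best value we find, and it gives corresponding bounds for the entropy of Loi and Matta. We also show that equilibrium is unique on a connected open set of endowments containing a Pareto optimum if and only if certain sectional curvatures stay above $-1$ over that set, and we prove a quantitative version of this criterion.
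\end{abstract}

\section{Introduction}

Debreu \cite{Debreu1970} showed that, for almost every distribution of endowments, equilibrium prices are finite in number and depend smoothly on endowments. Balasko \cite{Balasko1988} recast this as a property of the projection of the equilibrium manifold onto the space of economies. These results are qualitative. They do not say how strongly prices react to a redistribution, or how often an equilibrium comes close to being critical. One might expect no answer to be possible without quantitative restrictions on preferences, of the kind used in the literature on uniqueness \cite{MasColell1991,TodaWalsh2024}.

Loi and Matta have proposed to read economic properties from the Riemannian geometry of the fixed-resource equilibrium manifold $E(r)$. They proved that $E(r)$ is flat exactly when every economy has a unique equilibrium, first for two commodities \cite{LoiMatta2018}, then with Uccheddu for two consumers \cite{LoiMattaUccheddu2023}, and finally in general \cite{LoiMatta2026}. In \cite{LoiMatta2021} they measured the uncertainty attached to a region of $E(r)$ by the entropy of the uniform distribution on it, which is the logarithm of its volume. They showed that local minimality of this entropy is equivalent to uniqueness when there are two consumers \cite{LoiMatta2021} or two commodities \cite{LoiMatta2026}.

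All these equivalences concern a single extreme case. By a theorem of Balasko \cite[Theorem 7.3.9]{Balasko1988}, uniqueness at all endowments, including negative ones, means that redistribution has no effect on prices. Once prices move at all, $E(r)$ is curved. The equivalences then cannot distinguish preferences with a unique equilibrium throughout the Edgeworth box from preferences with thousands of equilibria. The question behind them remains: what do the curvature and the entropy of $E(r)$ say about multiplicity in a general economy? We answer it for all numbers $L$ of commodities and $M$ of consumers, in Balasko's smooth setting and with prices normalized on the unit sphere.

Our first aim is to interpret curvature. Let $-\kappa(x)$ be the least sectional curvature at an equilibrium $x$ among the planes that contain a redistribution preserving all incomes. We show that $\kappa=(1+\rho^2)^{-2}$, where $\rho$ is the size of the smallest such redistribution that makes the equilibrium critical. The number $1/\rho$ is also the sensitivity of prices to endowments. It follows that uniqueness on a connected open set containing a Pareto optimum is equivalent to $\kappa<1$ over that set. In that case the sensitivity of prices is at most the reciprocal of the distance to the boundary (Theorem~\ref{thm:unique}). More generally, strongly curved equilibria over a set $U$ force a proportionate amount of multiplicity near $U$ (Theorem~\ref{thm:reflection}).

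Our second and main aim is to find how curved a typical equilibrium can be. Let endowments be isotropic Gaussian, with any centre and with standard deviation $\sigma$. Suppose that the mean number $\bar N$ of equilibria is finite, and put $k=\min(L,M)-1$. Theorem~\ref{thm:main} shows that the joint law of the price sensitivities of a typical equilibrium is dominated by one explicit random-matrix law, whatever the preferences. For example,
\[
\E\,\#\{\text{equilibria with }\rho\le\delta\}\ \le\ \bigl(1-e^{-k\delta^2/2\sigma^2}\bigr)\,\bar N .
\]
Theorem~\ref{thm:sharp} constructs preferences that approach the dominating law, so the bound cannot be improved. As a consequence, the Gaussian volume of $E(r)$ lies between $\bar N$ and $C_k(\sigma)\bar N$ for an optimal constant $C_k(\sigma)$. Likewise, the entropy of the part of $E(r)$ over $U$ is at least the logarithm of the integrated number of equilibria over $U$. It is at most the same quantity for a neighbourhood of $U$, plus a constant independent of preferences (Theorem~\ref{thm:entropy}). These statements concern the value of the entropy. We do not study the minimal submanifold equation.

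Several ingredients come from earlier work. Applying the Gauss equation along the linear fibres of $E(r)$ is the idea of \cite{LoiMatta2026}. Balasko exploits the algebraic nature of the critical equilibria in a fibre in \cite{Balasko2012}, and in \cite{Balasko1979} he bounds the measure of the economies with many equilibria, with constants that depend on demand. The identity between a condition number and the inverse distance to degeneracy within a fibre goes back to Shub and Smale \cite{ShubSmale1993}. The closest precedent we know for the main inequality is due to Malajovich and Rojas \cite{MalajovichRojas2004}. For centred Gaussian polynomial systems, they bound the probability of an ill-conditioned real root by the expected number of real roots times a probability for linear systems. Non-centred Gaussian matrices and polynomial systems are studied in \cite{SST2006,ArmentanoWschebor2009}. Our comparison lemma adapts the use of the FKG inequality by Perlman and Olkin \cite{PerlmanOlkin1980} in multivariate statistics.

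On the \emph{technical} side, the new point is that preferences act on the local geometry of each fibre only by translating a square matrix, and that the zero translation is the worst case once equilibria are weighted correctly. On the \emph{economic} side, prices that are typically very sensitive to redistribution require many equilibria nearby. Nothing of the kind holds for a general parametrized equation: the graph of a rapidly oscillating function has one sheet and arbitrarily large slope and volume.

Section~\ref{sec:setup} fixes the parametrization of $E(r)$, and Section~\ref{sec:fibre} proves the fibre lemma. Section~\ref{sec:curvature} relates curvature to uniqueness and multiplicity. Section~\ref{sec:comparison} contains the comparison lemma, Section~\ref{sec:main} the main theorem and its sharpness, and Section~\ref{sec:entropy} the entropy bounds.

\section{The parametrization of the equilibrium manifold}\label{sec:setup}

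Let $L\ge2$ and $M\ge2$, and put
\[
q=L-1,\qquad n=M-1,\qquad k=\min(n,q).
\]
We make the assumptions of \cite[Chapter 2]{Balasko1988}. Each utility function $u_i:\R^L\to\R$ is smooth and onto, its gradient is strictly positive, its Hessian is negative definite on the hyperplane orthogonal to the gradient, and its indifference surfaces are bounded from below. Prices are column vectors in
\[
S=\{p\in\R^L_{++}:|p|=1\}.
\]
This normalization treats the commodities symmetrically. Remarks~\ref{rem:numeraire} and~\ref{rem:numeraire2} discuss the num\'eraire normalization used in \cite{LoiMatta2026}.

Fix aggregate resources $r\in\R^L$. An economy is an $n\times L$ matrix $\omega$ whose rows are the endowments of the first $n$ consumers; consumer $M$ owns the remainder. Thus the space of economies is $\Omega(r)=\R^{n\times L}$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|$ for the operator norm. For $U\subset\Omega(r)$ we put $U_\delta=\{\omega:\dist(\omega,U)\le\delta\}$.

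We use two standard facts \cite[Chapters 3--5, in particular Corollary 5.2.4]{Balasko1988}. First, the Pareto optima and the manifold $B(r)$ of price-income equilibria are smoothly parametrized by the utility levels $t\in\R^n$ of the first $n$ consumers. Write $y(t)\in\Omega(r)$ for the Pareto optimum, $p(t)\in S$ for its supporting price and $w(t)=y(t)p(t)\in\R^n$ for the incomes. The equilibrium manifold is the $nL$-dimensional submanifold
\[
E(r)=\bigsqcup_{t\in\R^n}\{p(t)\}\times F_t\ \subset\ \R^L\times\Omega(r),
\qquad
F_t=\{\omega:\omega p(t)=w(t)\}.
\]
We give it the induced metric and call the affine spaces $F_t$ its fibres. Second, the projection $\pr:E(r)\to\Omega(r)$ is proper, and a Pareto optimal economy has exactly one equilibrium. Let $N(\omega)=\#\pr^{-1}(\omega)$ be the number of equilibria of $\omega$.

Choose a smooth $L\times q$ matrix $Q(t)$ whose columns are an orthonormal basis of $p(t)^\perp$. Then $t$ and $\xi=\omega Q(t)\in\R^{n\times q}$ are global coordinates on $E(r)$, and $\xi$ is an isometric coordinate on each fibre. Define the $n\times n$ matrix
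\[
J=J(t,\omega)=Dw(t)-\omega\,Dp(t).
\]
Differentiating $\omega p=w$ and $\omega Q=\xi$ gives $(d\omega)p=J\,dt$ and $(d\omega)Q=d\xi-\omega\,dQ$. Hence
\begin{equation}\label{eq:tangent}
T_xE(r)=\{(Dp\,\tau,Y):\ \tau\in\R^n,\ Y\in\R^{n\times L},\ Yp=J\tau\},
\end{equation}
and the Jacobian determinant of $\pr$ is $\det J$ up to a constant sign. By the area formula, for every Borel function $f\ge0$ on $E(r)$,
\begin{equation}\label{eq:area}
\int_{\Omega(r)}\sum_{x\in\pr^{-1}(\omega)}f(x)\,d\omega
=\int_{\R^n}\int_{F_t}f\,|\det J|\,d\xi\,dt .
\end{equation}

An equilibrium is \emph{critical} if $\det J=0$. Otherwise it is \emph{regular}, and its \emph{index} is the sign of $\det J$. An economy is regular if all its equilibria are. By Sard's theorem and properness, the regular economies form an open set of full measure. Differentiating $u_i(y_i(t))=t_i$ and using $\nabla u_i=|\nabla u_i|\,p$, we find at a no-trade equilibrium
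\begin{equation}\label{eq:notrade}
J(t,y(t))=\Lambda(t):=\diag\bigl(|\nabla u_i(y_i(t))|^{-1}\bigr)_{i\le n}.
\end{equation}
So a Pareto optimal economy has a single equilibrium, of index $+1$. By invariance of the degree of a proper map, the indices sum to $1$ at every regular economy, as in Dierker's theorem \cite{Dierker1972}. If $N_-(\omega)$ is the number of equilibria of index $-1$, then
\begin{equation}\label{eq:index}
N(\omega)-1=2N_-(\omega)\qquad\text{for every regular }\omega .
\end{equation}

Near a regular equilibrium $x$, the price is a smooth function of the economy. By \eqref{eq:tangent} its derivative is $Y\mapsto KYp$, where
\[
K=Dp\,J^{-1}:\R^n\longrightarrow p^\perp .
\]
Thus $K$ gives the response of prices to a transfer of wealth. Its singular values
\[
\lambda(x)=(\lambda_1,\ldots,\lambda_k),\qquad \lambda_1\ge\cdots\ge\lambda_k\ge0,
\]
will be called the \emph{price sensitivities} of $x$. Apart from zeros, they are also the singular values of the derivative of the local price function.

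\section{The fibre lemma}\label{sec:fibre}

For $x\in E(r)$, let $\rho(x)\in[0,\infty]$ be the distance from $x$ to the set of critical equilibria in its own fibre. The next lemma shows that the determinant, the sensitivities and $\rho$ have the same form on every fibre of a given rank.

\begin{lemma}[Fibre lemma]\label{lem:fibre}
Fix $t$ and let $m=\rank Dp(t)$, so that $m\le k$. There are a number $c(t)\ne0$ and an affine isometry
\[
F_t\longrightarrow\R^{m\times m}\times\R^{nq-m^2},\qquad \omega\longmapsto(X,X'),
\]
with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\det J=c(t)\det X$.
\item At a regular equilibrium, $\lambda$ consists of the singular values of $X^{-1}$ followed by $k-m$ zeros.
\item $\rho$ is the smallest singular value of $X$. In particular, $\rho=1/\lambda_1$ at a regular equilibrium.
\end{enumerate}
When $m=0$, we read $\det X=1$ and $\rho=\infty$.
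\end{lemma}

\begin{proof}
By \eqref{eq:notrade}, $Dw$ agrees with $\Lambda$ on $\Ker Dp$, so it is injective there. Choose a basis $\tau_{m+1},\ldots,\tau_n$ of $\Ker Dp$ for which the vectors $a_j=Dw\,\tau_j$ are orthonormal. Complete these to an orthonormal basis $a_1,\ldots,a_n$ of $\R^n$. Choose $\tau_1,\ldots,\tau_m$ so that the vectors $v_j=Dp\,\tau_j$ are orthonormal. Then $\tau_1,\ldots,\tau_n$ is a basis of $\R^n$. Set
\begin{equation}\label{eq:X}
X_{ij}(\omega)=a_i^TJ(t,\omega)\tau_j=a_i^TDw\,\tau_j-a_i^T\omega v_j,\qquad 1\le i,j\le m .
\end{equation}
The matrices $a_iv_j^T$ are orthonormal, and they are parallel to $F_t$ because $v_j\perp p$. Hence the $X_{ij}$ are part of a system of orthonormal affine coordinates on $F_t$.

For $j>m$ we have $J\tau_j=a_j$. In the bases $(\tau_j)$, $(a_i)$ and $(v_j)$, therefore,
\[
J=\begin{pmatrix}X&0\\ \ast&I\end{pmatrix},\qquad
Dp=\begin{pmatrix}I&0\end{pmatrix},\qquad
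K=\begin{pmatrix}X^{-1}&0\end{pmatrix}.
\]
This proves (b), and also (a) with $|c(t)|=|\det(\tau_1,\ldots,\tau_n)|^{-1}$. By (a), $\rho$ is the distance from $X$ to the singular matrices. That distance is the smallest singular value of $X$, by the Eckart--Young theorem.
\end{proof}

\section{Curvature and multiplicity}\label{sec:curvature}

Let $V_x=\{(0,Z):Zp=0\}$ be the tangent space to the fibre through $x$. Define
\[
\kappa(x)=\max\bigl\{-\langle R^{E(r)}(Z,W)W,Z\rangle:\ Z\in V_x,\ W\in T_xE(r),\ |Z|=|W|=1\bigr\}.
\]
The proof below shows that $-\kappa(x)$ is the least sectional curvature of a plane containing a direction of the fibre.

\begin{lemma}[Curvature formula]\label{lem:curvature}
At every equilibrium,
\[
\kappa=\frac{1}{(1+\rho^2)^2}.
\]
In particular $0\le\kappa\le1$, and $\kappa=1$ exactly at the critical equilibria.
\end{lemma}

\begin{proof}
Both sides are continuous on each fibre, and regular equilibria are dense in each fibre by Lemma~\ref{lem:fibre}. So we may assume that $x=(p,\omega)$ is regular.

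Extend $Z\in V_x$ to the tangent field $(p',\omega')\mapsto(0,Z(I-p'p'^T))$. Its Euclidean derivative along $W=(v,Y)$ is $(0,-(Zv)p^T)$. Hence the second fundamental form satisfies
\[
\II(Z,W)=-\proj_{(T_xE(r))^\perp}\bigl(0,(Zv)p^T\bigr).
\]
In particular $\II(Z,Z)=0$. As in \cite{LoiMatta2026}, the Gauss equation then gives
\[
-\langle R^{E(r)}(Z,W)W,Z\rangle=|\II(Z,W)|^2 .
\]
By \eqref{eq:tangent}, $T_xE(r)$ is the orthogonal sum of $V_x$ and $\{(Ka,ap^T):a\in\R^n\}$. Thus the largest value of $|v|^2$ over unit vectors $W$ is $\lambda_1^2/(1+\lambda_1^2)$, and it is attained at a vector orthogonal to $V_x$. As $Z$ runs over the unit ball of $V_x$, the vector $b=Zv$ runs over the ball of radius $|v|$ in $\R^n$. The vector $(0,bp^T)$ is orthogonal to $V_x$, so its squared distance from $T_xE(r)$ is
\[
\min_{a\in\R^n}\bigl(|Ka|^2+|a-b|^2\bigr)=b^TK^TK(I+K^TK)^{-1}b .
\]
The maximum of this expression over unit vectors $b$ is again $\lambda_1^2/(1+\lambda_1^2)$. Therefore $\kappa=\lambda_1^4/(1+\lambda_1^2)^2$, and $\lambda_1=1/\rho$.
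\end{proof}

\begin{theorem}\label{thm:unique}
Let $U\subset\Omega(r)$ be a connected open set containing a Pareto optimum. Let $d(\omega)\in(0,\infty]$ be the distance from $\omega\in U$ to the complement of $U$. The following conditions are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item every economy in $U$ has a unique equilibrium;
\item every economy in a dense subset of $U$ has a unique equilibrium;
\item $\kappa(p,\omega)\le(1+d(\omega)^2)^{-2}$ at every equilibrium with $\omega\in U$;
\item $\kappa(p,\omega)<1$ at every equilibrium with $\omega\in U$.
\end{enumerate}
When they hold, the equilibrium price is a smooth function on $U$, and its derivative at $\omega$ has operator norm at most $1/d(\omega)$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (iii) implies (iv).

Suppose that (iii) fails at $x=(p,\omega)$. Then $\rho(x)<d(\omega)$, so there is a critical equilibrium over $U$. The determinant takes both signs in every neighbourhood of a singular matrix. By Lemma~\ref{lem:fibre}(a), there is thus an equilibrium of index $-1$ over $U$. By the inverse function theorem, all economies in some nonempty open subset of $U$ have such an equilibrium. The regular economies in this subset form a nonempty open set, on which $N\ge3$ by \eqref{eq:index}. So (ii) fails.

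If (iv) holds, then $\pr$ is a proper local diffeomorphism over the connected set $U$, hence a finite covering. It has one sheet over the Pareto optimum, which gives (i) and the smoothness of the price. Finally, (iii) says that $\lambda_1=1/\rho\le1/d$.
\end{proof}

The set $U$ can be the interior of the Edgeworth box, whenever this meets the Pareto set. For $U=\Omega(r)$ we have $d=\infty$, and we recover Balasko's constancy theorem together with the equivalence of flatness and uniqueness.

The next result measures how much multiplicity a given amount of curvature produces. For an equilibrium $x=(p(t),\omega)$ with $\omega\in F_t$, let $z(x)=|y(t)-\omega|$ be the size of trade.

\begin{theorem}\label{thm:reflection}
For every Borel set $U\subset\Omega(r)$ and every $\delta>0$,
\begin{equation}\label{eq:reflection}
\int_U\#\Bigl\{x\in\pr^{-1}(\omega):\kappa(x)\ge\frac1{(1+\delta^2)^2}\Bigr\}\,d\omega
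\ \le\ \int_{U_{2\delta}}\bigl(N(\omega)-1\bigr)\,d\omega .
\end{equation}
Conversely, at every regular economy,
\[
N(\omega)-1\ \le\ 2\,\#\Bigl\{x\in\pr^{-1}(\omega):\kappa(x)>\frac1{(1+z(x)^2)^2}\Bigr\}.
\]
\end{theorem}

\begin{proof}
We reflect each equilibrium through the nearest critical equilibrium of its fibre. Fix a fibre with $m\ge1$. Almost every $X\in\R^{m\times m}$ is invertible and has a simple smallest singular value $\rho$. Let $e$ be a corresponding unit eigenvector of $X^TX$, and set
\[
X^*=X(I-2ee^T).
\]
Then $X^{*T}X^*=X^TX$, so $X\mapsto X^*$ is an involution. Moreover $\det X^*=-\det X$ and $|X^*-X|=2\rho$.

This involution preserves Lebesgue measure. Indeed, write $X=O\Sigma$ with $O$ orthogonal and $\Sigma=(X^TX)^{1/2}$. By invariance under left multiplication by orthogonal matrices, Lebesgue measure is the product of Haar measure in $O$ and a measure in $\Sigma$. The involution fixes $\Sigma$ and multiplies $O$ on the right by $I-2ee^T$, which depends only on $\Sigma$.

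Keeping $X'$ fixed, we obtain an involution of $F_t$ that preserves $|\det J|\,d\xi$, reverses the index and moves each point by $2\rho$. It sends the points of $F_t\cap U$ with index $+1$ and $\rho\le\delta$ to points of $F_t\cap U_{2\delta}$ with index $-1$. Fibres with $m=0$ have no points with $\rho\le\delta$. Integrating in $t$ and using \eqref{eq:area}, we see that the equilibria of index $+1$ contribute at most $\int_{U_{2\delta}}N_-$ to the left side of \eqref{eq:reflection}. Those of index $-1$ obviously contribute at most the same amount. Now \eqref{eq:reflection} follows from \eqref{eq:index}.

For the converse, let $x$ have index $-1$. By \eqref{eq:notrade}, $\det J$ changes sign along the segment of $F_t$ from $\omega$ to $y(t)$. Hence $\rho(x)<z(x)$, and we conclude by Lemma~\ref{lem:curvature} and \eqref{eq:index}.
\end{proof}

\begin{remark}\label{rem:numeraire}
There is a similar formula for the metric of \cite{LoiMatta2026}, where the price coordinates are $\hat p=(p_1,\ldots,p_q)/p_L$. Measure a fibre direction $Z$ by the norm of its first $q$ columns $\hat Z$, which are the free endowment coordinates of that paper, and define $\hat\kappa$ and $\hat\rho$ accordingly. Since $Z\,Dp=p_L\hat Z\,D\hat p$, the proof of Lemma~\ref{lem:curvature} applies with $\hat K=D\hat p\,J^{-1}$ in place of $K$ and $p_L\hat Zv$ in place of $Zv$. Also $\hat\rho=1/(p_L\|\hat K\|)$. Hence $\hat\kappa=p_L^2(1+p_L^2\hat\rho^2)^{-2}$, and condition \textup{(iv)} of Theorem~\ref{thm:unique} becomes $\hat\kappa<(1+|\hat p|^2)^{-1}$.
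\end{remark}

\section{The comparison lemma}\label{sec:comparison}

A \emph{standard Gaussian matrix} has independent $\mathcal N(0,1)$ entries. Fix $\sigma>0$. Let $s_1\le\cdots\le s_k$ be the singular values of a standard Gaussian $k\times(k+1)$ matrix, and put
\[
\lambda^*=\Bigl(\frac1{\sigma s_1},\ldots,\frac1{\sigma s_k}\Bigr),
\qquad
\Phi_\sigma(\varphi)=\E\,\varphi(\lambda^*).
\]
We call $\varphi:[0,\infty)^k\to[0,\infty)$ \emph{increasing} if it is Borel and nondecreasing in each variable.

We need three classical results.
\begin{enumerate}[label=(F\arabic*)]
\item For $m\le m'$, the singular values of a standard Gaussian $m\times m'$ matrix have density proportional to
\[
\prod_js_j^{m'-m}e^{-s_j^2/2}\prod_{i<j}(s_j^2-s_i^2)
\]
on $\{0<s_1<\cdots<s_m\}$ \cite[Section 3.2]{Muirhead1982}.
\item (Bartlett decomposition.) Let $T_m$ be a lower triangular $m\times m$ matrix with independent entries, standard normal below the diagonal and with laws $\chi_{m+1},\chi_m,\ldots,\chi_2$ down the diagonal. Its singular values have the same law as those of a standard Gaussian $m\times(m+1)$ matrix \cite[Section 3.2]{Muirhead1982}.
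\item (FKG inequality.) Suppose that a probability density $f$ on $(0,\infty)^m$ satisfies $f(s\vee s')f(s\wedge s')\ge f(s)f(s')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Then any two bounded Borel functions that are nondecreasing in each variable have nonnegative covariance under $f$ \cite{FKG1971,KarlinRinott1980}.
\end{enumerate}

For an invertible $m\times m$ matrix $X$ with $m\le k$, let $\lambda[X]$ be the list of singular values of $X^{-1}$, in decreasing order, followed by $k-m$ zeros.

\begin{lemma}[Comparison lemma]\label{lem:comparison}
Let $0\le m\le k$ and $X=A+\sigma G$, where $A\in\R^{m\times m}$ is arbitrary and $G$ is standard Gaussian. For every increasing $\varphi$,
\[
\E\bigl[\,|\det X|\,\varphi(\lambda[X])\bigr]\le\Phi_\sigma(\varphi)\,\E|\det X| .
\]
If $m=k$ and $A=0$, equality holds for every Borel function $\varphi\ge0$.
\end{lemma}

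\begin{proof}
The case $m=0$ is trivial. Let $m\ge1$. By monotone convergence we may assume that $\varphi$ is bounded. The function
\[
\psi(s)=\varphi\Bigl(\frac1{\sigma s_1},\ldots,\frac1{\sigma s_m},0,\ldots,0\Bigr)
\]
is nonincreasing in each variable. By (F1), if we weight the law of the singular values of $G$ by $|\det G|=\prod_js_j$ and normalize, we obtain the law for an $m\times(m+1)$ matrix. Its density on $(0,\infty)^m$ is
\[
f(s)=\mathrm{const}\cdot\prod_js_je^{-s_j^2/2}\prod_{i<j}(s_j^2-s_i^2)_+ .
\]
This proves the last assertion.

The density of $X/\sigma$ relative to that of $G$, at a matrix $Y$, is proportional to $\exp(\tr(A^TY)/\sigma)$. The law of $G$ is invariant under orthogonal multiplication on both sides. Hence
\begin{equation}\label{eq:ratio}
\frac{\E[\,|\det X|\,\varphi(\lambda[X])]}{\E|\det X|}
=\frac{\int\psi\,\ell\,f\,ds}{\int\ell\,f\,ds},
\end{equation}
where, integrating against Haar measure on the orthogonal group,
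\[
\ell(s)=\iint\exp\Bigl(\frac1\sigma\tr\bigl(A^TO_1\diag(s)O_2\bigr)\Bigr)\,dO_1\,dO_2 .
\]
The function $\ell$ is convex on $\R^m$. It is even in each variable, because a change of sign can be absorbed in $O_1$. So it is nondecreasing in each variable on $(0,\infty)^m$.

Next, $f$ satisfies the hypothesis of (F3). It suffices to check this factor by factor, and factors in one variable give equality. For the others we need
\[
(b-a)_+(b'-a')_+\ge(b'-a)_+(b-a')_+\qquad\text{when }a\le a',\ b\le b' .
\]
The right side vanishes unless $b>a'$. In that case all four factors are positive, and the difference of the two sides is $(a'-a)(b'-b)\ge0$.

Apply (F3) to $-\psi$ and $\min(\ell,j)$, and let $j\to\infty$. This shows that \eqref{eq:ratio} is at most $\int\psi f\,ds$, which equals $\E\,\varphi(\lambda[\sigma T_m])$ by (F2).

It remains to pass from $m$ to $k$. Realize $T_m$ as the lower right $m\times m$ block of $T_k$, which has the correct law. Since $T_k$ is triangular, $T_m^{-1}$ is the lower right block of $T_k^{-1}$. The $j$-th largest singular value of a submatrix is at most that of the whole matrix. Hence $\lambda[\sigma T_m]\le\lambda[\sigma T_k]$ in every coordinate, and
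\[
\E\,\varphi(\lambda[\sigma T_m])\le\E\,\varphi(\lambda[\sigma T_k])=\Phi_\sigma(\varphi).\qedhere
\]
\end{proof}

\section{Random endowments and price sensitivity}\label{sec:main}

Fix $\omega^\circ\in\Omega(r)$ and $\sigma>0$, and let the economy $\omega$ be random, with density
\[
g(\omega)=(2\pi\sigma^2)^{-nL/2}\exp\bigl(-|\omega-\omega^\circ|^2/2\sigma^2\bigr).
\]
It is regular almost surely. Put $\bar N=\E\,N(\omega)\in[1,\infty]$. When $\bar N<\infty$, the formula
\[
\PP_{\mathrm{eq}}(\mathcal A)=\frac1{\bar N}\,\E\,\#\bigl(\mathcal A\cap\pr^{-1}(\omega)\bigr)
\]
defines a probability measure on $E(r)$, which we regard as the law of a typical equilibrium.

\begin{theorem}\label{thm:main}
For all preferences as in Section~\ref{sec:setup}, all $\omega^\circ$ and $\sigma$, and every increasing $\varphi$,
\begin{equation}\label{eq:main}
\E\sum_{x\in\pr^{-1}(\omega)}\varphi(\lambda(x))\ \le\ \Phi_\sigma(\varphi)\,\bar N ,
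\end{equation}
with the convention $0\cdot\infty=0$. Thus, if $\bar N<\infty$, the vector of price sensitivities under $\PP_{\mathrm{eq}}$ is stochastically dominated by $\lambda^*$.
\end{theorem}

\begin{proof}
By \eqref{eq:area}, the left side of \eqref{eq:main} is $\int I_\varphi(t)\,dt$ and $\bar N=\int I_1(t)\,dt$, where
\[
I_\varphi(t)=\int_{F_t}\varphi(\lambda)\,g\,|\det J|\,d\xi .
\]
On $F_t$ we have
\begin{equation}\label{eq:pythagoras}
|\omega-\omega^\circ|^2=|w-\omega^\circ p|^2+|\xi-\omega^\circ Q|^2 .
\end{equation}
So the restriction of $g$ to $F_t$ is an isotropic Gaussian probability density with standard deviation $\sigma$, multiplied by
\[
h(t)=(2\pi\sigma^2)^{-n/2}\exp\bigl(-|w-\omega^\circ p|^2/2\sigma^2\bigr).
\]
Under that probability density, the coordinate $X$ of Lemma~\ref{lem:fibre} has the law of $A(t)+\sigma G$. Here $A(t)$ is given by \eqref{eq:X} with $\omega=\omega^\circ$, because \eqref{eq:X} depends on $\omega$ only through $\omega Q$. Parts (a) and (b) of that lemma give
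\begin{equation}\label{eq:Iphi}
I_\varphi(t)=h(t)\,|c(t)|\;\E\bigl[\,|\det X|\,\varphi(\lambda[X])\bigr],
\qquad X=A(t)+\sigma G .
\end{equation}
By Lemma~\ref{lem:comparison},
\begin{equation}\label{eq:fibrewise}
I_\varphi(t)\le\Phi_\sigma(\varphi)\,I_1(t)\qquad\text{for every }t .
\end{equation}
Integration in $t$ completes the proof.
\end{proof}

The proof used only the linear structure of the fibres, so one might hope to improve the bound by using more of utility maximization. The next theorem shows that this is impossible.

\begin{theorem}\label{thm:sharp}
Fix $L$, $M$, $r$, $\omega^\circ$ and $\sigma$. There is a sequence of preference profiles as in Section~\ref{sec:setup}, each with $\bar N<\infty$, along which the law of $\lambda$ under $\PP_{\mathrm{eq}}$ converges in total variation to the law of $\lambda^*$. Consequently, for every increasing $\varphi$, the constant $\Phi_\sigma(\varphi)$ in \eqref{eq:main} is the best possible.
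\end{theorem}

\begin{proof}
We construct preferences for which most of the mass lies on fibres with $m=k$ and $A(t)$ close to $0$.

\emph{The preferences.} Let $\omega_1^\circ,\ldots,\omega_M^\circ$ be the endowments in the economy $\omega^\circ$. Let $\one=(1,\ldots,1)\in\R^L$, and let $e_1,\ldots,e_L$ be the canonical basis. For $0<\varepsilon<1/2$ and $u\in\R$, put
\[
b_i(u)=
\begin{cases}
\omega_i^\circ+u\one+\varepsilon^3\sin(u/\varepsilon^2)\,e_i,& i\le k,\\
\omega_i^\circ+u\one,& k<i\le M.
\end{cases}
\]
For a bundle $y_i\in\R^L$, define $u_i(y_i)$ as the solution $u$ of
\[
\sum_{l=1}^L\exp\Bigl(\frac{b_{il}(u)-y_{il}}{\varepsilon^2}\Bigr)=1 .
\]
Since $b_{il}'\ge1/2$, the left side increases in $u$ from $0$ to $\infty$, with positive derivative. In $y_i$ it has negative partial derivatives and a positive definite Hessian. Hence $u_i$ is smooth and onto, its gradient is strictly positive, and its Hessian is negative definite on the hyperplane orthogonal to the gradient. The indifference surface of level $u$ is bounded below by $b_i(u)$. So the standing assumptions hold.

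\emph{The Pareto optima.} The $L$ summands above form a vector that is proportional to $\nabla u_i$ and has sum $1$. At a Pareto optimum this vector is therefore the same for all consumers. Calling it $\theta$, we have $y_i=b_i(u_i)-\varepsilon^2\log\theta$, with the logarithm taken in each coordinate. Summing over $i$ and using $\sum_iy_i=r=\sum_i\omega_i^\circ$, we get
\[
\log\theta\in\frac{\varepsilon}{M}\sum_{i\le k}\sin(t_i/\varepsilon^2)\,e_i+\R\one .
\]
Thus
\begin{equation}\label{eq:price}
p(t)=\Psi\bigl(\varepsilon\sin(t_1/\varepsilon^2),\ldots,\varepsilon\sin(t_k/\varepsilon^2)\bigr),
\end{equation}
where $\Psi(\zeta)\in S$ is the normalization of $(e^{\zeta_1/M},\ldots,e^{\zeta_k/M},1,\ldots,1)$. The map $\Psi$ does not depend on $\varepsilon$, and it is an immersion because $k<L$.

In what follows $C$ denotes positive constants depending only on $L$, $M$ and $\sigma$. The formulas above give
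\[
|p-\one/\sqrt L|\le C\varepsilon,\qquad
\|Dp\|\le C/\varepsilon,\qquad
|y_i(t)-\omega_i^\circ-t_i\one|\le C\varepsilon^2\quad(i\le n).
\]
Since $1\le\one\cdot p\le\sqrt L$, and $|\one\cdot v|\le C\varepsilon$ for unit vectors $v\perp p$, it follows that for such $v$
\begin{equation}\label{eq:estimates}
|t|-C\le|w-\omega^\circ p|\le C(1+|t|),
\qquad
|(y-\omega^\circ)v|\le C\varepsilon(1+|t|).
\end{equation}
Also $\theta\cdot d\log\theta=0$, so $\Lambda_{ii}=p\cdot\partial y_i/\partial t_i=p\cdot b_i'(t_i)$ lies in $[1/2,2\sqrt L]$.

\emph{The weights of the fibres.} By \eqref{eq:notrade},
\[
J=\Lambda+(y-\omega^\circ)Dp-(\xi-\omega^\circ Q)Q^TDp .
\]
The last $n-k$ columns of $J$ are those of $\Lambda$. The first $k$ have norm at most $C\varepsilon^{-1}(1+|t|+|\xi-\omega^\circ Q|)$. Hadamard's inequality and \eqref{eq:estimates} give
\begin{equation}\label{eq:upper}
I_1(t)\le C\varepsilon^{-k}(1+|t|)^ke^{-|t|^2/C}.
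\end{equation}
In particular $\bar N<\infty$.

For $\beta>1$, let
\[
\Gamma_\beta=\bigl\{t:\ |t|\le\beta,\ \ |\cos(t_j/\varepsilon^2)|\ge1/\beta\ \text{ for all }j\le k\bigr\}.
\]
On $\Gamma_\beta$, formula \eqref{eq:price} shows that $m=k$. In the proof of Lemma~\ref{lem:fibre}, take $\tau_1,\ldots,\tau_k$ in the span of the first $k$ coordinate vectors. Then $|\tau_j|\le C\varepsilon\beta$ for $j\le k$. For $j>k$ we have $|\Lambda\tau_j|=1$, so $|\tau_j|\le2$. Since $A_{ij}=a_i^T(\Lambda\tau_j+(y-\omega^\circ)v_j)$, we obtain
\begin{equation}\label{eq:good}
|A(t)|\le C\varepsilon\beta,\qquad |c(t)|\ge(C\varepsilon\beta)^{-k}\qquad\text{on }\Gamma_\beta .
\end{equation}

Take first $\beta=2$. The Lebesgue measure of $\Gamma_2$ is bounded away from zero as $\varepsilon\to0$, and so are $h(t)$ and $\E|\det(A(t)+\sigma G)|$ for $t\in\Gamma_2$. By \eqref{eq:Iphi} and \eqref{eq:good}, $\bar N\ge\varepsilon^{-k}/C$ for small $\varepsilon$.

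Now take $\beta=\varepsilon^{-1/2}$. In each fixed ball, the complement of $\Gamma_\beta$ has measure $O(\varepsilon^{1/2})$. By \eqref{eq:upper}, the integral of $I_1$ over the whole complement is therefore $o(\varepsilon^{-k})$. So the fibres over $\Gamma_\beta$ have $\PP_{\mathrm{eq}}$-probability tending to $1$. On these fibres $A(t)\to0$ uniformly, by \eqref{eq:good}.

\emph{The limit.} By \eqref{eq:Iphi}, the conditional law of $\lambda$ given $t$ is that of $\lambda[X]$, where $X$ has density proportional to $|\det X|\exp(-|X-A(t)|^2/2\sigma^2)$. This normalized density depends continuously on $A(t)$ in $L^1$, by dominated convergence. For $m=k$ and $A=0$ it gives the law of $\lambda^*$, by Lemma~\ref{lem:comparison}. This proves convergence in total variation. The last assertion follows by applying it to $\min(\varphi,j)$ and letting $j\to\infty$.
\end{proof}

\begin{corollary}\label{cor:debreu}
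Suppose that $\bar N<\infty$. Then, for every $\delta>0$,
\[
\PP_{\mathrm{eq}}\Bigl(\kappa\ge\frac1{(1+\delta^2)^2}\Bigr)
=\PP_{\mathrm{eq}}(\rho\le\delta)
=\PP_{\mathrm{eq}}\Bigl(\lambda_1\ge\frac1\delta\Bigr)
\le1-\exp\Bigl(-\frac{k\delta^2}{2\sigma^2}\Bigr),
\]
and
\[
\int\lambda_1\,d\PP_{\mathrm{eq}}\le\frac1\sigma\sqrt{\frac{\pi k}2}.
\]
In both inequalities the right side is the supremum over preferences. The supremum of $\int\lambda_1^2\,d\PP_{\mathrm{eq}}$ over preferences is infinite.
\end{corollary}

\begin{proof}
By (F1), the variables $l_j=s_j^2$ have density proportional to $\prod_je^{-l_j/2}\prod_{i<j}(l_j-l_i)$. Translating all of them by $a^2$ gives the known formula $\PP(s_1>a)=e^{-ka^2/2}$ (see \cite{Edelman1991}). Hence $\E\,s_1^{-1}=\sqrt{\pi k/2}$ and $\E\,s_1^{-2}=\infty$. Now apply Lemma~\ref{lem:curvature} and Theorems~\ref{thm:main} and~\ref{thm:sharp}.
\end{proof}

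\begin{remark}
Debreu's theorem says that a random economy almost surely has no critical equilibrium. Corollary~\ref{cor:debreu} gives the exact worst-case frequency of nearly critical equilibria. The dimension of $\Omega(r)$ is $L(M-1)$, but only $\min(L,M)$ enters the bound. With two commodities, for example, the mean price sensitivity is at most $\sqrt{\pi/2}/\sigma$ for any number of consumers.
\end{remark}

\begin{remark}
Inequality \eqref{eq:fibrewise} holds on each fibre. So \eqref{eq:main} remains true if both sides count only the equilibria whose consumption allocation lies in a given Borel set, such as the set of positive allocations. For a compact set of allocations the corresponding mean number of equilibria is always finite, because $I_1$ is continuous.
\end{remark}

\section{Entropy and the number of equilibria}\label{sec:entropy}

Gaussian endowments have unbounded support. We first deduce a local form of Theorem~\ref{thm:main}, which involves only the economies near a given set and so can be used inside the Edgeworth box.

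\begin{theorem}\label{thm:local}
Let $U\subset\Omega(r)$ be a Borel set, and let $\delta,\sigma>0$ satisfy $\eta:=9nL\sigma^2/\delta^2<1$. For every increasing $\varphi$,
\[
\int_U\sum_{x\in\pr^{-1}(\omega)}\varphi(\lambda(x))\,d\omega
\ \le\ \frac{\Phi_\sigma(\varphi)}{(1-\eta)^2}\int_{U_\delta}N(\omega)\,d\omega .
\]
\end{theorem}

\begin{proof}
Put $R=\delta/3$, so that $\eta=nL\sigma^2/R^2$. Fix a centre $\omega^\circ$ and a fibre $F_t$. We claim that
\begin{equation}\label{eq:moment}
\int_{F_t}|\xi-\omega^\circ Q|^2\,g\,|\det J|\,d\xi\le nL\sigma^2\,I_1(t).
\end{equation}
If $\gamma$ is standard normal and $a\in\R$, two integrations by parts give
\[
\E\bigl[|a+\gamma|(\gamma^2-1)\bigr]=\sqrt{2/\pi}\,e^{-a^2/2}\le\E|\gamma|\le\E|a+\gamma| .
\]
Now let $\gamma$ be a standard Gaussian vector in $\R^q$ and $\alpha$ an affine function. After a rotation, $\alpha$ depends on one coordinate only, so
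\[
\E\bigl[|\alpha(\gamma)|\,|\gamma|^2\bigr]\le(q+1)\,\E|\alpha(\gamma)| .
\]
The function $\det J$ is affine in each row of $\xi$ when the other rows are fixed. Applying the last inequality to each of the $n$ rows and summing proves \eqref{eq:moment}.

By Markov's inequality, the part of $F_t$ where $|\xi-\omega^\circ Q|\le R$ contributes at least $(1-\eta)I_1(t)$ to $I_1(t)$. Let $\mathcal T=\{t:|w-\omega^\circ p|\le R\}$. By \eqref{eq:pythagoras}, for $t\in\mathcal T$ that part lies within distance $2R$ of $\omega^\circ$. For $t\notin\mathcal T$, the fibre misses the closed ball of radius $R$ about $\omega^\circ$. Using \eqref{eq:area} and \eqref{eq:fibrewise}, we get
\[
\int_{|\omega-\omega^\circ|\le R}g\sum_{x\in\pr^{-1}(\omega)}\varphi(\lambda(x))\,d\omega
\le\Phi_\sigma(\varphi)\int_{\mathcal T}I_1\,dt
\le\frac{\Phi_\sigma(\varphi)}{1-\eta}\int_{|\omega-\omega^\circ|\le2R}g\,N\,d\omega .
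\]
Integrate the two outer terms over $\omega^\circ\in U_R$. On the left, each $\omega\in U$ receives a weight equal to the Gaussian mass of a ball of radius $R$ about the centre. This is at least $1-\eta$, again by Markov's inequality. On the right, only economies in $U_{3R}=U_\delta$ appear, each with weight at most $1$.
\end{proof}

Following \cite{LoiMatta2021}, the \emph{entropy} of a region $\mathcal A\subset E(r)$ is $H(\mathcal A)=\log\Vol(\mathcal A)$, the differential entropy of the uniform distribution on it. We also consider the Gaussian volume
\[
\mathcal V=\int_{E(r)}(g\circ\pr)\,d\Vol ,
\]
and the constant
\[
C_k(\sigma)=\frac{\E\sqrt{\det(G^TG+\sigma^{-2}I)}}{\E|\det G|},
\]
where $G$ is a standard Gaussian $k\times k$ matrix.

\begin{theorem}\label{thm:entropy}
For all preferences as in Section~\ref{sec:setup}, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
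\item For every $\omega^\circ$ and $\sigma$,
\[
\bar N\le\mathcal V\le C_k(\sigma)\,\bar N .
\]
The constant $C_k(\sigma)$ is the best possible, and
\begin{equation}\label{eq:Ck}
C_k(\sigma)\le1+\Bigl(\frac{\pi(k+1)}2\Bigr)^{1/4}\bigl(e^{\sqrt k/\sigma}-1\bigr).
\end{equation}
If $\bar N<\infty$, then $\mathcal V=\bar N$ if and only if every economy has a unique equilibrium.
\item For every bounded Borel set $U\subset\Omega(r)$ of positive measure and every $\delta>0$,
\[
\log\int_UN\,d\omega\ \le\ H\bigl(\pr^{-1}(U)\bigr)\ \le\ \log\int_{U_\delta}N\,d\omega+\Delta(L,M,\delta).
\]
The constant $\Delta$ is finite, depends only on $L$, $M$ and $\delta$, and tends to $0$ as $\delta\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fibre}(a), the critical equilibria form a null set in each fibre, hence in $E(r)$. Near a regular equilibrium, $E(r)$ is the graph of the price function, and its volume element is $\varphi_0(\lambda)\,d\omega$ with
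\[
\varphi_0(\lambda)=\prod_{j=1}^k(1+\lambda_j^2)^{1/2}.
\]
Therefore
\[
\mathcal V=\E\sum_{x\in\pr^{-1}(\omega)}\varphi_0(\lambda(x)),
\qquad
\Vol(\pr^{-1}(U))=\int_U\sum_{x\in\pr^{-1}(\omega)}\varphi_0(\lambda(x))\,d\omega .
\]
Both lower bounds follow from $\varphi_0\ge1$. The function $\varphi_0$ is increasing, and $\Phi_\sigma(\varphi_0)=C_k(\sigma)$ by the equality case of Lemma~\ref{lem:comparison}. So the upper bound in (a) and its optimality follow from Theorems~\ref{thm:main} and~\ref{thm:sharp}.

If $\mathcal V=\bar N<\infty$, then $\lambda=0$ almost everywhere on $E(r)$. Hence $Dp\equiv0$, the price is constant, and equilibrium is unique. Conversely, uniqueness at every economy gives $\lambda\equiv0$ by Theorem~\ref{thm:unique}.

To prove \eqref{eq:Ck}, expand
\[
\det(G^TG+\sigma^{-2}I)=(\det G)^2+\sum_{j=1}^k\sigma^{-2j}P_j ,
\]
where $P_j$ is the sum of the squares of the minors of $G$ of order $k-j$. We have
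\[
\E P_j=\binom kj^2(k-j)!\le\frac{k!\,k^j}{(j!)^2}.
\]
Subadditivity of the square root and Jensen's inequality give
\[
C_k(\sigma)\le1+\frac{\sqrt{k!}}{\E|\det G|}\bigl(e^{\sqrt k/\sigma}-1\bigr).
\]
Let $\mu_j=\sqrt2\,\Gamma(\frac{j+1}2)/\Gamma(\frac j2)$ be the mean of $\chi_j$. Gram--Schmidt orthogonalization gives $\E|\det G|=\mu_1\cdots\mu_k$. Since $\mu_j\mu_{j+1}=j$,
\[
\frac{k!}{(\E|\det G|)^2}=\frac{\mu_{k+1}}{\mu_1}\le\sqrt{\frac{\pi(k+1)}2},
\]
and \eqref{eq:Ck} follows.

Finally, Theorem~\ref{thm:local} gives the upper bound in (b) with
\[
\Delta(L,M,\delta)=\inf_{0<\sigma<\delta/(3\sqrt{nL})}
\Bigl\{\log C_k(\sigma)-2\log\Bigl(1-\frac{9nL\sigma^2}{\delta^2}\Bigr)\Bigr\}.
\]
Taking $\sigma=\sqrt\delta$ for large $\delta$ and using \eqref{eq:Ck} shows that $\Delta\to0$.
\end{proof}

\begin{remark}\label{rem:numeraire2}
The differential of the map $p\mapsto\hat p$ of Remark~\ref{rem:numeraire} stretches tangent vectors of $S$ by a factor of at most $p_L^{-2}$. Suppose that $p_L\ge a>0$ at all equilibria over $U$. Applying Theorem~\ref{thm:local} to $\varphi_0(\lambda/a^2)$ shows that part \textup{(b)} also holds for the num\'eraire metric of \cite{LoiMatta2021}, with $C_k(a^2\sigma)$ in place of $C_k(\sigma)$ in the definition of $\Delta$.
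\end{remark}

\begin{remark}
The volume of a correspondence can be large for two reasons: it may have many branches, or its branches may be steep. Theorem~\ref{thm:entropy} says that for Walrasian equilibrium the second source contributes only a bounded factor. In particular, along a sequence of preference profiles, the entropy over a fixed bounded set of economies can tend to infinity only if the mean number of equilibria over every $U_\delta$ does so.
\end{remark}

\end{document}
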